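\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem*{defA}{Definition A}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Partial Extremal Indices\\ of Preferential Attachment Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the largest in-degree of a linear preferential attachment graph, grown from one vertex, with the maximum of an independent sample from its in-degree distribution. The comparison is expressed by Lebedev's extremal function $\psi$. For any number $m$ of edges per vertex and any initial weight $r>0$ we prove that $\psi(s)<s$ on $(0,1)$, which no classical extremal index allows, and we compute the exponent of $\psi$ at zero. To do so we find the exact logarithmic asymptotics of the lower tail of the limit law of the maximum degree. For $r=1$ we determine both partial extremal indices. For the plane-oriented version of the Barab\'asi--Albert tree ($m=r=1$) they equal $1$ and $\pi^2/3$, and we obtain an explicit formula for the limit law. Finally, we find the extremal function of aggregate activity on these graphs for independent identically distributed nonnegative activities in three regimes: their tail is negligible against the power tail of the degrees, asymptotically proportional to it, or regularly varying and heavier.
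\end{abstract}

\section{Introduction}

Consider series $\xi_{n,1},\ldots,\xi_{n,n}$ of random variables with distributions $F_n$, and let $M_n=\vee_{i=1}^n\xi_{n,i}$.\footnote{We write $\vee$ and $\wedge$ for maximum and minimum, $w_+=w\vee0$, and $\bar F=1-F$. The letter $C$ stands for positive constants that may depend on the fixed parameters and may change from line to line.} For series of nonrandom size, the definition given by Lebedev \cite{Leb} reads as follows.

\begin{defA}
Suppose that for every $s\in(0,1)$ there are levels $u_n(s)$ with $F_n(u_n(s))^n\to s$ and $\PP(M_n\le u_n(s))\to\psi(s)$. Then $\psi$ is the \emph{extremal function} of the system, and
$$
\theta^-=\inf_{0<s<1}\log_s\psi(s),\qquad \theta^+=\sup_{0<s<1}\log_s\psi(s)
$$
are its \emph{partial indices}. If they coincide, their common value $\theta$ is the \emph{extremal index}.
\end{defA}

The choice of levels is immaterial, since $|\PP(M_n\le u)-\PP(M_n\le u')|\le n|F_n(u)-F_n(u')|$. As in \cite[Section~6]{Leb}, we denote by $\theta_0$ and $\theta_1$ the limits of $\log_s\psi(s)$ as $s\to0$ and $s\to1$. The second definition of the extremal index in \cite{Leb} agrees with this one for nonrandom sizes \cite[Property~3]{Leb}.

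A stationary sequence with a classical extremal index \cite{LLR} has $\psi(s)=s^\theta\ge s$. The opposite inequality means that the maximum is asymptotically larger than that of an independent sample. Systems with $\theta^+>1$ were constructed in \cite{Leb,GL}; see also \cite{Leb22}.

One of the applications in \cite{Leb} is to information networks. For a power-law graph with independent in-degrees and sufficiently heavy-tailed activities of the nodes, the aggregate activities have index $1/(1+\EE K)$, where $K$ is the limiting in-degree. Other graph models are left there for further study. The classical extremal index was applied to network sampling in \cite{AMS} and to evolving networks in \cite{Mar}.

We ask what extremal function a growing network has by itself, before any activities are placed on it. In other words, does the largest hub behave as the maximum of an independent sample from the degree distribution, and if not, in which direction and by how much does it deviate?

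We use the standard linear model \cite{Price,BA,Hof}. Fix an integer $m\ge1$ and a real $r>0$. The \emph{weight} of a vertex is $r$ plus its current in-degree. The graph $G_1$ consists of vertex $1$. To obtain $G_{j+1}$, we add vertex $j+1$ and draw $m$ edges from it, one at a time. Each edge goes to a vertex $i\le j$ with probability proportional to the current weight of $i$. Multiple edges are allowed. The case $r=1$ is Price's model. For $r=m$ the weight of every vertex but the first is its total degree, which is the Barab\'asi--Albert rule. By the \emph{Barab\'asi--Albert tree} we mean the case $m=r=1$, also known as the plane-oriented recursive tree.

Let $D_{n,i}$ be the in-degree of $i$ in $G_n$, and put
$$
\Delta_n=\bigvee_{i=1}^nD_{n,i},\qquad \rho=1+\frac rm,\qquad \alpha=\frac1\rho,\qquad b_k=(m+r)k-m.
$$
Here $\rho$ is the tail index of the limiting degree distribution and $b_k$ is the total weight of $G_k$. The \emph{system of degrees} is obtained by listing $D_{n,1},\ldots,D_{n,n}$ in uniformly random order. Thus $M_n=\Delta_n$ and $n\bar F_n(u)=\sum_i\PP(D_{n,i}>u)$.

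M\'ori \cite{Mori} proved for trees that $\Delta_n/n^\alpha$ converges almost surely; for several edges per vertex see \cite{Hof,LO}. The joint limit of the degrees was described by Pek\"oz, R\"ollin and Ross \cite{PRR} and by S\'enizergues \cite{Sen}, using P\'olya urns as in \cite{Mori,BBCS}. In particular, \cite{PRR} identifies the limit of the maximum for $r=1$ with the largest gap of an inhomogeneous Poisson process. Its upper tail in the Barab\'asi--Albert case was studied by Bubeck, Mossel and R\'acz \cite{BMR}. To find partial indices one needs to control the whole distribution, and especially its lower tail, to which an unbounded number of dependent vertices contribute. We know of no earlier determination of this lower tail, nor of an explicit formula for the distribution function.

We prove that for all $m$ and $r$ the system of degrees has
$$
\psi(s)<s,\qquad \theta^-=\theta_1=1,\qquad 1<\theta_0=\Theta(m,r)\le\theta^+<\infty,
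$$
with the explicit constant $\Theta(m,r)$ given in \eqref{const}. For $r=1$ we also prove that $\theta^+=\Theta(m,1)$; for $r\ne1$ we do not determine $\theta^+$. For the Barab\'asi--Albert tree the answer is
$$
s^{\pi^2/3}<\psi(s)<s,\qquad 0<s<1,
$$
and neither exponent can be improved.

Section~\ref{sec2} collects basic properties of the degrees. Section~\ref{sec3} treats the lower tail for all $m$ and $r$. Section~\ref{sec4} contains the exact results for $r=1$, and Section~\ref{sec5} the application to aggregate activity.

\section{Basic Properties of Vertex Degrees}\label{sec2}

For an integer $p>-w$, where $w>0$, put $(w)_p=\Gamma(w+p)/\Gamma(w)$. Note that $(w)_p\ge w^p$ for either sign of $p$. Let $\gamma_k$ be a gamma variable with shape $b_k$ and rate $1$, independent of the graphs. Let $Q$ be the tail of the gamma distribution with shape $r$ and rate $1$.

\begin{property}\label{pr1}
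The limits $\zeta_i=\lim_n D_{n,i}/n^\alpha$ exist a.s., and for every integer $p\ge1$
\begin{equation}\label{mom}
\EE(D_{n,i}+1)^p\le C_p(n/i)^{\alpha p},\qquad \EE\zeta_i^p\le C_p\,i^{-\alpha p}.
\end{equation}
The sums $S_k=\zeta_1+\ldots+\zeta_k$ are a.s.\ positive for large $k$, and for every $\varepsilon>0$
\begin{equation}\label{conc}
\PP\bigl(|\ln(k^\alpha S_k/b_k)|>\varepsilon\bigr)+\PP\bigl(|\ln(\gamma_k/b_k)|>\varepsilon\bigr)\le C_\varepsilon e^{-k/C_\varepsilon}.
\end{equation}
\end{property}

\begin{proof}
Let $W_n$, $n\ge k$, be the weight in $G_n$ of a fixed nonempty subset of $\{1,\ldots,k\}$. An edge drawn when the total weight is $b$ increases $W$ by one with probability $W/b$. It therefore multiplies $(W)_p$ by $1+p/b$ in conditional mean. Hence $(W_n)_p/\Pi_{k,n}(p)$ is a martingale, where
$$
\Pi_{k,n}(p)=\prod_{j=k}^{n-1}\prod_{l=0}^{m-1}\Bigl(1+\frac p{b_j+l}\Bigr).
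$$
Since $\sum_l(b_j+l)^{-1}=\alpha/j+O(j^{-2})$, we have $\Pi_{k,n}(p)\le(n/k)^{\alpha p}e^{C|p|/k}$, and $\Pi_{k,n}(1)/n^\alpha$ has a finite positive limit. For the subset $\{i\}$ and $k=i$, martingale convergence and Fatou's lemma give the existence of $\zeta_i$ and \eqref{mom}.

For the subset $\{1,\ldots,k\}$ and integers $|p|\le b_k/2$, Fatou's lemma gives $\EE S_k^p\le(b_k)_pk^{-\alpha p}e^{C|p|/k}$. Also $\EE\gamma_k^p=(b_k)_p\le b_k^pe^{2p^2/b_k}$. So the $p$th moments of $k^\alpha S_k/b_k$ and $\gamma_k/b_k$ are at most $e^{Cp^2/k}$. The case $p=-1$ shows that $S_k>0$ when $b_k\ge2$. Markov's inequality with $p=\pm\lfloor\delta k\rfloor$ and small $\delta>0$ gives \eqref{conc}.
\end{proof}

\begin{property}\label{pr2}
For every $k$ we have $S_k>0$ a.s., and the vector $(\zeta_1,\ldots,\zeta_k)/S_k$ is independent of $(S_k,\zeta_{k+1},\zeta_{k+2},\ldots)$. For $k\ge2$ the ratio $B_k=\zeta_k/S_k$ has the beta distribution with parameters $r$ and $b_k-r$. The vector $\gamma_k(\zeta_1,\ldots,\zeta_k)/S_k$ has density
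\begin{equation}\label{dens}
\frac{e^{-y_k}}{N_k}\prod_{i=1}^k\frac{x_i^{r-1}}{\Gamma(r)}\prod_{i=1}^{k-1}y_i^m,\qquad x_1,\ldots,x_k>0,
\end{equation}
where $y_i=x_1+\ldots+x_i$ and $N_k=\prod_{i=1}^{k-1}(b_i)_m$.
\end{property}

\begin{proof}
The graphs can be generated from two independent objects. The first is $G_k$ together with an infinite sequence of draws from a $k$-colour P\'olya urn started from the weights in $G_k$. The second is the growth process after time $k$ with vertices $1,\ldots,k$ merged into one vertex of nonrandom initial weight $b_k$. Whenever the merged vertex receives an edge, the next draw from the urn decides which of $1,\ldots,k$ gets it.

Suppose that $S_k>0$ a.s., as is true for large $k$. Then all the draws are used, so $(\zeta_1,\ldots,\zeta_k)/S_k$ is the limiting composition of the urn. The sequence $(S_k,\zeta_{k+1},\ldots)$ depends on the second object only, which proves the independence. In $G_k$, vertex $k$ has weight $r$ and the others have total weight $b_k-r=b_{k-1}+m$. This gives the law of $B_k$. In particular $S_{k-1}>0$ a.s., and by downward induction the argument applies to every $k$.

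For $k=1$, formula \eqref{dens} is the density of $\gamma_1$. For $k\ge2$, the variables $\gamma_kB_k$ and $\gamma_k(1-B_k)$ are independent gamma variables with shapes $r$ and $b_{k-1}+m$. They are also independent of $(\zeta_1,\ldots,\zeta_{k-1})/S_{k-1}$. The density of the second one is the density of $\gamma_{k-1}$ multiplied by $y^m/(b_{k-1})_m$. Thus \eqref{dens} follows by induction.
\end{proof}

Put $U_k=(\vee_{i=1}^k\zeta_i)/S_k$, and for $x>0$ put
$$
H(x)=\PP\Bigl(\sup_{i\ge1}\zeta_i\le x\Bigr),\qquad \Lambda(x)=\sum_{i=1}^\infty\PP(\zeta_i>x).
$$

\begin{property}\label{pr3}
The functions $H$ and $\Lambda$ are continuous, $\Lambda$ is strictly decreasing, and
\begin{equation}\label{lim}
\PP(\Delta_n\le xn^\alpha)\to H(x),\qquad \sum_{i=1}^n\PP(D_{n,i}>xn^\alpha)\to\Lambda(x),\quad n\to\infty.
\end{equation}
As $x\to\infty$, the function $\Lambda$ decreases faster than any power. As $x\to0$,
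\begin{equation}\label{c}
\Lambda(x)\sim cx^{-\rho},\qquad c=\rho\int_0^\infty w^{\rho-1}Q(w)\,dw=\frac{\Gamma(r+\rho)}{\Gamma(r)}.
\end{equation}
\end{property}

\begin{proof}
For $k>i$, the variable $\zeta_i$ is the product of $S_k$ and an independent variable with a positive density on $(0,1)$. Also $S_k\to\infty$ by \eqref{conc}. So $\zeta_i$ has a continuous, strictly increasing distribution function on $(0,\infty)$. By \eqref{mom},
\begin{equation}\label{markov}
\PP(D_{n,i}>xn^\alpha)\vee\PP(\zeta_i>x)\le C_p\,x^{-p}i^{-\alpha p},
\end{equation}
which is summable in $i$ for $p>\rho$. This gives \eqref{lim} and the continuity, monotonicity and decay of $\Lambda$. The function $H$ is continuous because $|H(x)-H(x')|\le|\Lambda(x)-\Lambda(x')|$.

Next, $k^\alpha\zeta_k=(b_kB_k)(k^\alpha S_k/b_k)$ converges in distribution to the gamma law with shape $r$. Dominated convergence, justified by \eqref{markov}, yields
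$$
x^\rho\Lambda(x)=\int_0^\infty\PP\bigl(\zeta_{\lceil y/x^\rho\rceil}>x\bigr)\,dy\to\int_0^\infty Q(y^\alpha)\,dy=c,\quad x\to0.
$$
This is \eqref{c}.
\end{proof}

\begin{property}\label{pr4}
For all $x>0$ we have\/ $1-\Lambda(x)\le H(x)<e^{-\Lambda(x)}$.
\end{property}

\begin{proof}
The first inequality is the union bound. For the second, fix $k\ge2$, and let $W'$ and $W''$ be the current weights of $\{1,\ldots,k-1\}$ and $\{k\}$. Their values in $G_k$ are nonrandom. Assign to each later edge an independent uniform variable $V$ on $[0,1]$. When the total weight is $b$, increase $W'$ if $V\le W'/b$, and increase $W''$ if $V>1-W''/b$. These events are disjoint, so the pair has the correct law.

By induction, $W'$ is a nonincreasing and $W''$ a nondecreasing function of the uniform variables. Harris's inequality \cite{Har} states that two nondecreasing functions of independent variables are nonnegatively correlated. Applying it and passing to the limit, we obtain
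$$
\PP(S_{k-1}\le y,\ \zeta_k\le x)\le\PP(S_{k-1}\le y)\,\PP(\zeta_k\le x).
$$
By Property~\ref{pr2} we may substitute $y=x/U_{k-1}$ and average over $U_{k-1}$. This gives
$$
\PP\bigl(\vee_{i\le k}\zeta_i\le x\bigr)\le\PP\bigl(\vee_{i<k}\zeta_i\le x\bigr)\,\PP(\zeta_k\le x).
$$
Hence $H(x)\le\prod_i(1-\PP(\zeta_i>x))<e^{-\Lambda(x)}$.
\end{proof}

Properties~\ref{pr1} and~\ref{pr2} and the convergence of $\Delta_n/n^\alpha$ are known in substance \cite{Mori,BBCS,PRR,Sen}, and the martingales are M\'ori's. The proofs are included because conventions differ between these papers. Property~\ref{pr4} is related to the pairwise negative dependence used in \cite{LO}.

By Property~\ref{pr3}, $F_n(xn^\alpha)^n\to e^{-\Lambda(x)}$, and this limit takes every value in $(0,1)$ exactly once. So the system of degrees has an extremal function, given by
\begin{equation}\label{psi}
s=e^{-\Lambda(x)},\qquad \psi(s)=H(x),\qquad \log_s\psi(s)=\frac{-\ln H(x)}{\Lambda(x)}.
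\end{equation}

\section{The Lower Tail of the Maximum Degree}\label{sec3}

For $w\in\mathbb R$ put
$$
J(w)=\frac1{\Gamma(r)}\int_0^1x^{r-1}e^{-wx}\,dx,
$$
and define
\begin{equation}\label{const}
I=\int_{-\infty}^\infty\bigl(J(w)^{-1/m}-w_+^{r/m}\bigr)\,dw,\qquad \kappa=(m+r)I,\qquad \Theta(m,r)=\frac\kappa c.
\end{equation}
We have $J(w)=w^{-r}(1-Q(w))$ for $w>0$, and $J(w)\ge e^{|w|/2}/C$ for $w\le0$. So the integrand is positive and $I<\infty$.

\begin{theorem}\label{th3.1}
For all integers $m\ge1$ and all $r>0$,
$$
\ln H(x)\sim-\kappa x^{-\rho},\quad x\to0.
$$
\end{theorem}

\begin{proof}
We apply an exponential change of measure to \eqref{dens}, with a separate parameter $w_i$ for each vertex. The parameters are chosen so that the integrand that remains is close to its maximum at the mean.

\smallskip
\emph{Step 1. The parameters.} The function $\sigma(w)=\int_{-\infty}^wJ(z)^{-1/m}dz$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$, and
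\begin{equation}\label{sigma}
\sigma(w)=w^\rho/\rho+I+o(1),\quad w\to\infty.
\end{equation}
Let $f_w$ be the probability density on $(0,1]$ proportional to $x^{r-1}e^{-wx}$. Its mean $\mu(w)=-J'(w)/J(w)$ lies in $(0,1)$, decreases in $w$, and tends to $1$ as $w\to-\infty$. Put $g(y)=mJ(\sigma^{-1}(y))^{-1/m}$ for $y>0$ and $g(0)=0$. Differentiation gives
$$
(\sigma^{-1})'(y)=m/g(y),\qquad g'(y)=\mu(\sigma^{-1}(y)).
$$
Thus $g$ is increasing and concave, with $g(y)\le y$. Moreover, $g(y)\sim y$ as $y\to0$ and $g(y)\sim m(\rho y)^{1-\alpha}$ as $y\to\infty$.

Let $t\to\infty$ and $k=\lceil t^2\rceil$. Put
$$
\begin{gathered}
w_i=\sigma^{-1}(i/t),\qquad \delta_i=w_{i+1}-w_i,\qquad v_i=t\,g(i/t),\\
\mu_i=\mu(w_i),\qquad \bar T_i=\mu_1+\ldots+\mu_i.
\end{gathered}
$$
Concavity gives $v_{i+1}-v_i\le\mu_i\le v_i-v_{i-1}$, and $1/2\le\mu_1\le v_1\le1$ for large $t$. Consequently,
\begin{equation}\label{rel}
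J(w_i)v_i^m=(mt)^m,\qquad \frac m{v_{i+1}}\le\delta_i\le\frac m{v_i},\qquad v_{i+1}-1\le\bar T_i\le v_i.
\end{equation}
In particular $v_{i+1}\le3\bar T_i$. Since $1/g(y)\le C(y^{-1}+y^{\alpha-1})$, we obtain
\begin{equation}\label{err}
\sum_{i<k}\frac1{\bar T_i}\le C\sum_{i\le k}\bigl(i^{-1}+t^{-\alpha}i^{\alpha-1}\bigr)=O(t^\alpha)=o(t).
\end{equation}

\smallskip
\emph{Step 2. The first $k$ vertices.} We show that $P_t=\PP(\gamma_kU_k\le w_k)$ satisfies
\begin{equation}\label{Pt}
\ln P_t=-mIt+o(t).
\end{equation}
Let $X_1,\ldots,X_k$ be independent with densities $f_{w_1},\ldots,f_{w_k}$, and let $T_i=X_1+\ldots+X_i$, so that $\EE T_i=\bar T_i$. Integrate \eqref{dens} over $[0,w_k]^k$, rescale to the unit cube, and use the identity $w_ky_k=\sum_{i\le k}w_ix_i+\sum_{i<k}\delta_iy_i$. The result is
\begin{equation}\label{tilt}
P_t=\frac{w_k^{b_k}}{N_k}\Bigl(\prod_{i=1}^kJ(w_i)\Bigr)E_t,\qquad E_t=\EE\prod_{i=1}^{k-1}T_i^me^{-\delta_iT_i}.
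\end{equation}
The maximum of $y^me^{-\delta y}$ over $y>0$ is $(m/(e\delta))^m$. By \eqref{rel},
\begin{equation}\label{up}
E_t\le\prod_{i=1}^{k-1}(v_{i+1}/e)^m.
\end{equation}

For the lower bound we estimate $\EE\ln T_i$ by the classical crossing argument \cite{KN}. Let $X_j^*$ be independent gamma variables with shape $r\mu_j$, rate $r$ and density $f_j^*$, so that $\EE X_j^*=\EE X_j$. The ratio $f_{w_j}/f_j^*$ is proportional to $x^{r(1-\mu_j)}e^{(r-w_j)x}$ on $(0,1]$ and vanishes for $x>1$. It is log-concave, so the set where $f_{w_j}\ge f_j^*$ is an interval. Let $\varphi$ be concave, and let $l$ be the linear function that agrees with $\varphi$ at the ends of this interval. Then $(\varphi-l)(f_{w_j}-f_j^*)\ge0$ everywhere, whence $\EE\varphi(X_j)\ge\EE\varphi(X_j^*)$. Replacing the summands one at a time, we get
$$
\EE\ln T_i\ge\EE\ln(X_1^*+\ldots+X_i^*)=\frac{\Gamma'(r\bar T_i)}{\Gamma(r\bar T_i)}-\ln r\ge\ln\bar T_i-\frac1{r\bar T_i}.
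$$
By \eqref{rel}, $\delta_i\bar T_i\le m$ and $\ln\bar T_i\ge\ln v_{i+1}-1/\bar T_i$. Jensen's inequality now gives
$$
\ln E_t\ge\sum_{i<k}\bigl(m\,\EE\ln T_i-\delta_i\bar T_i\bigr)\ge m\sum_{i<k}\ln\frac{v_{i+1}}e-m\Bigl(1+\frac1r\Bigr)\sum_{i<k}\frac1{\bar T_i}.
$$
By \eqref{err}, the bound \eqref{up} is therefore exact up to a factor $e^{o(t)}$.

Substitute this into \eqref{tilt} and use the first relation in \eqref{rel}:
$$
\ln P_t=b_k\ln w_k-\ln N_k+mk\ln(mt/e)+o(t).
$$
Stirling's formula gives $\ln N_k=mk\ln(m\rho k/e)+O(\ln k)$. Also $b_k=m\rho k-m$ and $\ln w_k=O(\ln t)$. By \eqref{sigma} with $\sigma(w_k)=k/t\to\infty$,
$$
\ln P_t=mk\ln\frac{w_k^\rho/\rho}{k/t}+o(t)=mk\ln\Bigl(1-\frac{(I+o(1))t}k\Bigr)+o(t),
$$
which proves \eqref{Pt}.

\smallskip
\emph{Step 3. All vertices.} Put $x=(\rho/t)^\alpha$. Then $w_k\sim xk^\alpha$ and $mIt=\kappa x^{-\rho}$. Fix $\varepsilon>0$ and let $t$ be large.

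If $\sup_i\zeta_i\le xe^{-3\varepsilon}$ and neither event in \eqref{conc} occurs, then $\gamma_kU_k\le e^{-\varepsilon}xk^\alpha\le w_k$. Hence
$$
H(xe^{-3\varepsilon})\le P_t+Ce^{-k/C}.
$$
Conversely, the event $\{U_k\le e^\varepsilon w_k/b_k\}$ has probability at least $P_t-Ce^{-k/C}$. By Property~\ref{pr2} it is independent of the event
$$
\Bigl\{S_k\le e^\varepsilon b_kk^{-\alpha},\ \sup_{i>k}\zeta_i\le x\Bigr\}.
$$
The probability of the latter tends to $1$ by \eqref{conc} and \eqref{markov}, since $\sum_{i>k}x^{-p}i^{-\alpha p}=O(t^{2-\alpha p})$ for large $p$. On the intersection of the two events, $\sup_i\zeta_i\le xe^{3\varepsilon}$. Hence
$$
H(xe^{3\varepsilon})\ge(1-o(1))\bigl(P_t-Ce^{-k/C}\bigr).
$$
As $k\ge t^2$, the term $e^{-k/C}$ is negligible against $P_t$. It remains to use \eqref{Pt} and let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor3.1}
For all $m\ge1$ and $r>0$, the system of degrees has $\psi(s)<s$ on $(0,1)$ and
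$$
\theta^-=\theta_1=1,\qquad 1<\theta_0=\Theta(m,r)\le\theta^+<\infty.
$$
In particular, it has no extremal index.
\end{corollary}

\begin{proof}
By Property~\ref{pr4}, the ratio in \eqref{psi} exceeds $1$ and tends to $1$ as $x\to\infty$. By Theorem~\ref{th3.1} and \eqref{c}, it tends to $\kappa/c$ as $x\to0$. The theorem also shows that $H>0$, so the ratio is continuous and hence bounded. Finally, $m((1-Q)^{-1/m}-1)\ge Q$. Discarding the half-line $w<0$ in \eqref{const}, we get $\kappa=\rho mI>\rho\int_0^\infty w^{\rho-1}Q(w)\,dw=c$.
\end{proof}

Thus, on the logarithmic scale, keeping all $n$ degrees below a small multiple of $n^\alpha$ is as unlikely as keeping $\Theta(m,r)n$ independent copies below it.

\section{Models with Unit Initial Weight}\label{sec4}

Throughout this section $r=1$. Then
$$
\rho=1+\frac1m,\qquad J(w)=\frac{1-e^{-w}}w,\qquad \Theta(m,1)=\frac{mI}{\Gamma(1+1/m)}.
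$$
For $w\le0$ we have $J(w)\le e^{-w}$, so $I>m$ and $\Theta(m,1)>m^2$. For $m=1$,
$$
\Theta(1,1)=I=\int_{-\infty}^\infty\frac{|w|\,dw}{e^{|w|}-1}=\frac{\pi^2}3.
$$
In particular, $\Theta(m,1)>3$ for every $m$.

\begin{theorem}\label{th4.1}
Let $r=1$ and $m\ge1$. Then the system of degrees has $s^{\Theta(m,1)}<\psi(s)<s$ on $(0,1)$, and its partial indices are $\theta^-=1$ and $\theta^+=\Theta(m,1)$.
\end{theorem}

We use the following result of Pek\"oz, R\"ollin and Ross \cite[Theorem~1.1 and Proposition~1.4]{PRR}, for their Model $\mathrm N_m$ started from one vertex of weight $1$. The sequence $(S_k)$ has the law of $\bigl((m+1)(\eta_1+\ldots+\eta_k)^{1/(m+1)}\bigr)$, where the $\eta_i$ are independent standard exponential variables.

It follows that the points $S_k/x$, $k\ge1$, form a Poisson process on $(0,\infty)$ with intensity
$$
\lambda(u)=\tau u^m,\qquad \tau=x^{m+1}/(m+1)^m.
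$$
Note that $\tau^{-1/m}=(m+1)x^{-\rho}$. Put $S_0=0$, and call the intervals between consecutive points $S_k/x$, $k\ge0$, \emph{gaps}. Then $\Lambda(x)$ is the mean number of gaps longer than $1$, and $H(x)$ is the probability that there are none.

Introduce the operator
$$
\mathcal Kq(u)=\int_u^{u+1}\lambda(v)\exp\Bigl\{-\int_u^v\lambda(y)\,dy\Bigr\}q(v)\,dv,\qquad u\ge0.
$$
Let $q$ be continuous on $[0,\infty)$ with $q(\infty)=1$. The bounded sequence $q(S_k/x){\bf 1}\{\zeta_1,\ldots,\zeta_k\le x\}$ converges a.s.\ to ${\bf 1}\{\sup_i\zeta_i\le x\}$. It is a submartingale if $\mathcal Kq\ge q$, and a martingale if $\mathcal Kq=q$. Therefore
\begin{equation}\label{verif}
\mathcal Kq\ge q\ \Longrightarrow\ H(x)\ge q(0),\qquad \mathcal Kq=q\ \Longrightarrow\ H(x)=q(0).
\end{equation}

\begin{lemma}\label{lem4.1}
For $r=1$ and all $x>0$ we have $H(x)\ge\exp\{-\kappa x^{-\rho}\}$.
\end{lemma}

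\begin{proof}
For $u>0$ define $z(u)$ by $J(z(u))=1/\lambda(u)$. The function $z$ is smooth and increasing, and $z<\lambda$ because $w<1/J(w)$. The inequalities $z(u)<w<\lambda(u)$ are equivalent to $w_+^{1/m}<\tau^{1/m}u<J(w)^{-1/m}$. Computing the area of this region in two ways, we find
$$
\int_0^\infty(\lambda(u)-z(u))\,du=\tau^{-1/m}I=\kappa x^{-\rho}.
$$
By \eqref{verif}, it suffices to prove $\mathcal Kq\ge q$ for $q(u)=\exp\{-\int_u^\infty(\lambda(y)-z(y))\,dy\}$. By continuity we may assume $u>0$. With $Z(y)=\int_u^{u+y}z(v)\,dv$ we have
$$
\frac{\mathcal Kq(u)}{q(u)}=\int_0^1\lambda(u+y)e^{-Z(y)}\,dy.
$$

Let $\Phi(w,l)=J(w)^{-1}\int_0^le^{-wy}dy$, $0\le l\le1$, be the distribution function of $f_w$. It is nondecreasing in $w$, and $w\Phi+\partial_l\Phi=1/J(w)$. Consider
$$
f(y)=\int_0^y\lambda(u+v)e^{-Z(v)}\,dv+e^{-Z(y)}\Phi(z(u+y),1-y),\qquad0\le y\le1.
$$
Then
$$
e^{Z(y)}f'(y)=\lambda-z\Phi-\partial_l\Phi+z'\partial_w\Phi=z'\partial_w\Phi\ge0.
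$$
Hence $\mathcal Kq(u)/q(u)=f(1)\ge f(0)=1$.
\end{proof}

\begin{lemma}\label{lem4.2}
For $r=1$ we have $\Lambda(m+1)\le3/(2e)$, and $\Lambda(x)>cx^{-\rho}$ for $0<x\le m+1$.
\end{lemma}

\begin{proof}
Write $\int_u^{u+1}\lambda(y)\,dy=\tau v(u)^m$, where $v(u)=\bigl(\int_0^1(u+y)^mdy\bigr)^{1/m}$. Counting the long gaps by their left ends and by their right ends, we obtain
\begin{equation}\label{two}
\Lambda(x)=e^{-\tau/(m+1)}+\int_0^\infty\tau u^me^{-\tau v(u)^m}du=\int_0^\infty\tau(u+1)^me^{-\tau v(u)^m}du.
\end{equation}
Direct integration also gives $cx^{-\rho}=\int_0^\infty\tau u^me^{-\tau u^m}du$.

First let $x=m+1$, so that $\tau=m+1$. The number
$$
c_*=c(m+1)^{-\rho}=\frac{\Gamma(1+1/m)}{m(m+1)^{1/m}}
$$
equals $1/2$ for $m=1$ and is less than $1/3$ for $m\ge2$. We have $v(u)^m\ge u^m+1/(m+1)$, with equality for $m=1$. So the first formula in \eqref{two} gives
$$
1/e<\Lambda(m+1)\le(1+c_*)/e\le3/(2e),
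$$
and $\Lambda(2)=3/(2e)>1/2$ for $m=1$. In all cases $\Lambda(m+1)>c_*$.

Now change the variable to $v=v(u)$ in the second formula in \eqref{two}. We have $v(u)\le u+1$, and $0<v'(u)\le1$ by H\"older's inequality. It follows that
$$
\tau^{-1}e^{\tau v(0)^m}\bigl(\Lambda(x)-cx^{-\rho}\bigr)=\int_0^\infty\varphi(v)e^{-\tau(v^m-v(0)^m)}\,dv,
$$
where $\varphi(v)=-v^m$ for $v<v(0)$ and $\varphi(v(u))=(u+1)^m/v'(u)-v(u)^m\ge0$ for $u>0$. The function $\varphi$ does not depend on $\tau$, so the integrand is nonincreasing in $\tau$ at every $v$. The integral is positive at $\tau=m+1$, and hence for all $\tau\le m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4.1}]
For $x\le m+1$, the two lemmas give
$$
-\ln H(x)\le\Theta(m,1)\,cx^{-\rho}<\Theta(m,1)\Lambda(x).
$$
For $x>m+1$ we have $\Lambda(x)<3/(2e)<2/3$. By Property~\ref{pr4},
$$
-\ln H(x)\le\frac{\Lambda(x)}{1-\Lambda(x)}<3\Lambda(x)<\Theta(m,1)\Lambda(x).
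$$
So $\log_s\psi(s)<\Theta(m,1)$ for all $s$, and Corollary~\ref{cor3.1} gives the rest.
\end{proof}

For $m=1$ the equation $\mathcal Kq=q$ can be solved by Laplace's contour integral method.

\begin{theorem}\label{th4.2}
For the Barab\'asi--Albert tree $(m=r=1)$ we have $\theta^-=1$ and $\theta^+=\pi^2/3$. The extremal function is given by \eqref{psi} with $\Lambda(x)=(1+2/x^2)e^{-x^2/4}$ and
$$
H(x)=\lim_{n\to\infty}\PP(\Delta_n\le x\sqrt n)=\frac1{\ii x\sqrt\pi}\int_{1-\ii\infty}^{1+\ii\infty}\exp\Bigl\{\frac{w^2-2R(w)}{x^2}\Bigr\}\,dw,
$$
where $R(w)=\sum_{j\ge1}(w/j+1/j^2)e^{-jw}$. Moreover, $\ln H(x)\sim-2\pi^2/(3x^2)$ as $x\to0$.
\end{theorem}

\begin{proof}
The indices and the asymptotics come from Theorems~\ref{th4.1} and~\ref{th3.1}. The formula for $\Lambda$ follows from \eqref{two} with $\tau=x^2/2$ and $v(u)=u+1/2$.

Put $\Sigma(w)=w^2/2-R(w)$. For $\operatorname{Re}w>0$ we have $\Sigma'(w)=w+w/(e^w-1)=1/J(w)$. In each half-plane $\operatorname{Re}w\ge w_0>0$,
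\begin{equation}\label{R}
|R(w)|\le C(1+|w|)e^{-\operatorname{Re}w},\qquad |1/J(w)|\le C|w|.
\end{equation}
Define
$$
h(u)=\frac1{\ii\sqrt{2\pi\tau}}\int_{1-\ii\infty}^{1+\ii\infty}e^{-uw+\Sigma(w)/\tau}\,dw,\qquad q(u)=e^{\tau u^2/2}h(u).
$$
By \eqref{R}, the integrand has Gaussian decay along vertical lines, which justifies the operations below.

Integration by parts shows that $\tau uh(u)$ equals the same integral with the extra factor $1/J(w)$. Since $\int_u^{u+1}e^{-vw}dv=e^{-uw}J(w)$, we obtain $\int_u^{u+1}\tau vh(v)\,dv=h(u)$. This is the equation $\mathcal Kq=q$.

Moving the contour to $\operatorname{Re}w=\tau u$, we get by \eqref{R} and dominated convergence
$$
q(u)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\exp\Bigl\{-\frac{y^2}2-\frac{R(\tau u+\ii y\sqrt\tau)}\tau\Bigr\}\,dy\to1,\quad u\to\infty.
$$
By \eqref{verif}, $H(x)=q(0)=h(0)$.
\end{proof}

As noted in \cite{PRR}, for $m=1$ this Poisson process is, up to scale, the one in Aldous's line-breaking construction of the continuum random tree. So Theorem~\ref{th4.2} also gives the law of the longest segment in that construction.

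\section{Applications to Information Network Models}\label{sec5}

Now let $m\ge1$ and $r>0$ be arbitrary again. Following \cite[Section~3]{Leb}, give the vertices activities $Y_1,Y_2,\ldots$ that are independent copies of a variable $Y\ge0$ with distribution $A$ and are independent of the graphs. Let $\mathcal N_i$ consist of $i$ and its distinct incoming neighbors in $G_n$. The \emph{aggregate activity} at $i$ is $Z_{n,i}=\sum_{j\in\mathcal N_i}Y_j$. We again list these variables in uniformly random order. Rescaling the activities does not affect the extremal function, so a finite positive mean may be taken to be $1$.

\begin{theorem}\label{th5.1}
\strut
\begin{enumerate}[\rm(1)]
\item Let $\EE Y=1$ and $y^\rho\bar A(y)\to\ell\in[0,\infty)$ as $y\to\infty$. Then the aggregate activities have the extremal function given by
$$
\psi\bigl(\exp\{-\Lambda(x)-(m+1)\ell x^{-\rho}\}\bigr)=H(x)\exp\{-\ell x^{-\rho}\},\qquad x>0.
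$$
\item Let $\bar A$ be regularly varying with index $-a<0$, and let $y^\rho\bar A(y)\to\infty$. Then the aggregate activities have extremal index $\theta=1/(m+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (1) put $v_n=n^\alpha$, $\chi=1$ and $\nu(x)=\ell x^{-\rho}$. In case (2) choose $v_n$ with $n\bar A(v_n)\to1$, and put $\chi=0$ and $\nu(x)=x^{-a}$; here $v_n=n^{1/a+o(1)}$. In both cases $n^\alpha/v_n\to\chi$ and $n\bar A(xv_n)\to\nu(x)$. It suffices to prove that for all $x>0$
\begin{equation}\label{goal}
\begin{gathered}
\PP\bigl(\vee_iZ_{n,i}/v_n\le x\bigr)\to H(x)^\chi e^{-\nu(x)},\\
\sum_i\PP(Z_{n,i}/v_n>x)\to\chi\Lambda(x)+(m+1)\nu(x).
\end{gathered}
\end{equation}

\smallskip
\emph{Step 1. Sizes of neighborhoods.} Put $d_i=|\mathcal N_i|\le D_{n,i}+1$ and fix an integer $p>\rho$. By \eqref{mom}, for each $\eta>0$,
\begin{equation}\label{nb}
\begin{gathered}
\sum_i\EE(D_{n,i}+1)^p=O(n^{\alpha p}),\qquad \sum_i\EE(D_{n,i}+1)^2=o(n^{1+\alpha}),\\
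\sum_i\EE\bigl(d_i{\bf 1}\{D_{n,i}>\eta n^\alpha\}\bigr)=O(n^\alpha).
\end{gathered}
\end{equation}
The second bound uses $\sum_{i\le n}i^{-2\alpha}=o(n^{1-\alpha})$, and the third follows from the first.

Let $L_n=\sum_i(D_{n,i}+1-d_i)$ be the number of repeated edges. Two given edges from vertex $j+1$ have the same end with probability at most $b_j^{-2}\sum_i\EE(D_{j,i}+r+m)^2=o(j^{\alpha-1})$. Hence $\EE L_n=o(n^\alpha)$ and $\sum_i\EE d_i\sim(m+1)n$.

\smallskip
\emph{Step 2. A simplified system.} Put
$$
Z^*_{n,i}=\frac{\chi D_{n,i}}{n^\alpha}\vee\bigvee_{j\in\mathcal N_i}\frac{Y_j}{v_n}.
$$
We check \eqref{goal} with $Z^*_{n,i}$ in place of $Z_{n,i}/v_n$. The first probability becomes $\PP(\chi\Delta_n\le xn^\alpha)A(xv_n)^n$, which has the required limit by \eqref{lim}.

Given the graph, $\{Z^*_{n,i}>x\}$ is the union of $\{\chi D_{n,i}>xn^\alpha\}$ and the events $\{Y_j>xv_n\}$, $j\in\mathcal N_i$. Summed over $i$ and averaged over the graph, the probabilities of these events add up to
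$$
\sum_i\PP(\chi D_{n,i}>xn^\alpha)+\bar A(xv_n)\sum_i\EE d_i\to\chi\Lambda(x)+(m+1)\nu(x).
$$
The corresponding sum for their pairwise intersections is $O(n^{\alpha-1})$, by \eqref{nb} and $\bar A(xv_n)=O(1/n)$. Bonferroni's inequalities give the second limit.

\smallskip
\emph{Step 3. Comparison of the two systems.} Call a random set of vertices \emph{negligible} if its mean size tends to $0$. The limits in \eqref{goal} are continuous in $x$. So it remains to show that for each $\eta\in(0,1)$
\begin{equation}\label{close}
|Z_{n,i}/v_n-Z^*_{n,i}|\le3\eta\quad\text{outside a negligible set.}
\end{equation}

Put $\delta=\eta/p$ and $Y'=Y{\bf 1}\{Y\le\delta v_n\}$. Let $Z'_{n,i}$ be the sum over $\mathcal N_i$ of the activities truncated in this way. For some $\omega>0$,
\begin{equation}\label{trunc}
n^\alpha\,\EE(Y'/v_n)\to\chi,\qquad \EE(Y'/v_n)^2=O(n^{-\alpha-\omega}).
\end{equation}
Indeed, in case (1), and in case (2) with $a>1$, we have $\EE Y^q<\infty$ for some $q\in(1,2]$. Then the first relation is clear, and $\EE(Y'/v_n)^2\le v_n^{-q}\EE Y^q=O(n^{-\alpha q})$. If $a\le1$, take $q\in(\alpha a,a)$. Then both moments are at most $v_n^{-q}\EE Y^q=n^{-q/a+o(1)}$.

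By Bennett's inequality \cite{Ben}, a sum of independent centered variables bounded by $B$ in absolute value, with total variance $V$, exceeds $y$ in absolute value with probability at most $2(eV/(By))^{y/B}$. With $B=\delta v_n$ and $y=\eta v_n$ this gives
$$
\PP\bigl(|Z'_{n,i}-d_i\EE Y'|>\eta v_n\bigm|G_n\bigr)\le C(d_in^{-\alpha-\omega})^p.
$$
By \eqref{nb}, the vertices with such a deviation form a negligible set. Further, by \eqref{trunc},
$$
\Bigl|\frac{d_i\EE Y'}{v_n}-\frac{\chi D_{n,i}}{n^\alpha}\Bigr|\le\varepsilon_n\frac{d_i}{n^\alpha}+\frac{|d_i-D_{n,i}|}{n^\alpha}
$$
with nonrandom $\varepsilon_n\to0$. Each term on the right is at most $\eta/2$ outside a negligible set: the first by \eqref{nb}, and the second because $\EE L_n=o(n^\alpha)$. Thus, outside a negligible set,
$$
|Z'_{n,i}/v_n-\chi D_{n,i}/n^\alpha|\le2\eta.
$$

Call an activity \emph{large} if it exceeds $\delta v_n$, which has probability $O(1/n)$. By \eqref{nb}, outside a further negligible set only two cases occur.
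\begin{enumerate}[(a)]
\item $\mathcal N_i$ carries no large activity. Then $Z_{n,i}=Z'_{n,i}$, and $Z^*_{n,i}$ is within $\delta$ of $\chi D_{n,i}/n^\alpha$.
\item $\mathcal N_i$ carries exactly one large activity $Y_j$, and $D_{n,i}\le\eta n^\alpha$. Then both $Z_{n,i}/v_n$ and $Z^*_{n,i}$ lie in $[Y_j/v_n,\,Y_j/v_n+3\eta]$.
\end{enumerate}
This proves \eqref{close}.
\end{proof}

Thus, for regularly varying tails, the analog $1/(m+1)$ of Lebedev's index $1/(1+\EE K)$ holds for all $a<\rho$. For $a>\rho$, and whenever $\ell=0$, the aggregate activities have the same extremal function as the degrees, and Corollary~\ref{cor3.1} and Section~\ref{sec4} apply to them. On the boundary both effects are present.

\begin{corollary}\label{cor5.1}
In case\/ {\rm(1)} of Theorem~\ref{th5.1} with $\ell>0$,
$$
\theta^-=\theta_1=\frac1{m+1},\qquad \theta_0=\frac{\kappa+\ell}{c+(m+1)\ell}.
$$
If $\ell<(\kappa-c)/m$, then $\psi(s)-s$ takes both signs. For $r=1$ this condition is also necessary, and $\theta^+=\theta_0$ for every $\ell>0$.
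\end{corollary}

\begin{proof}
We have
$$
\log_s\psi(s)=\frac{-x^\rho\ln H(x)+\ell}{x^\rho\Lambda(x)+(m+1)\ell}.
$$
By Properties~\ref{pr3} and~\ref{pr4}, this exceeds $1/(m+1)$ and tends to $1/(m+1)$ as $x\to\infty$. Its limit as $x\to0$ is given by Theorem~\ref{th3.1} and \eqref{c}, and exceeds $1$ exactly when $\ell<(\kappa-c)/m$.

For $r=1$ put $y=c\wedge x^\rho\Lambda(x)$. Lemma~\ref{lem4.1} and Theorem~\ref{th4.1} give $-x^\rho\ln H(x)\le\Theta(m,1)y$. So the ratio is at most $(\Theta(m,1)y+\ell)/(y+(m+1)\ell)$. This function increases in $y$ and equals $\theta_0$ at $y=c$.
\end{proof}

\begin{example}
Consider the Barab\'asi--Albert tree with activities having tail $\bar A(y)=(1+y)^{-a}$, $a>0$. For $a<2$ the extremal index is $1/2$. For $a>2$ the partial indices are $1$ and $\pi^2/3$. For $a=2$ we have $\EE Y=\ell=1$, so the partial indices are $1/2$ and $\pi^2/6+1/4$, and the graph of $\psi$ crosses the diagonal.
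\end{example}

\section{Conclusion}\label{sec6}

Partial extremal indices above one arise in linear preferential attachment for every choice of $m$ and $r$. The vertices compete for edges, and in the limit the largest degree is stochastically larger than the maximum of an independent sample from $F_n$. At low levels the effect is measured by $\Theta(m,r)$. For $r=1$ this constant is exactly the upper partial index, and for the Barab\'asi--Albert tree it equals $\pi^2/3$. Heavy-tailed activities act in the opposite direction, and the two effects meet at the tail index $\rho$.

We have not found $\theta^+$ for $r\ne1$, where we prove only that $\Theta(m,r)\le\theta^+<\infty$. Nor have we considered initial graphs other than a single vertex.

\end{document}
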